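# Automatic Relevance Determination for Gaussian Processes: Selection at Stationary Points and Mini-batch Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic relevance determination (ARD) fits one weight per input of a Gaussian process by maximizing the marginal likelihood, and treats inputs with small weights as irrelevant. The likelihood is not concave, and it has been unclear whether its local optima select the correct inputs. We answer this question for the squared-exponential model with standard Gaussian inputs. With probability tending to one, every stationary point in a fixed compact parameter range separates the relevant inputs from the irrelevant ones. Relevant weights stay bounded away from zero, and irrelevant weights vanish polynomially in the sample size $n$. The same holds when a full metric matrix is learned and the relevant subspace is unknown. With at least two relevant directions, the irrelevant weights are at most $n^{-1+o(1)}$ and the subspace is recovered at rate $n^{-1/2+o(1)}$, whose exponent is optimal. No sparsity penalty is used. The results also hold for the averaged mini-batch likelihood, with the batch size in place of $n$. Finally, we give an explicit initialization from which projected stochastic gradient descent selects correctly.

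## 1 Introduction

Automatic relevance determination (MacKay, 1994; Neal, 1996) is a standard way to fit a Gaussian process (GP) with several inputs. The kernel has one inverse squared lengthscale, or weight, per input, and the weights are chosen by marginal likelihood (Rasmussen and Williams, 2006, Chapter 5). Replacing the weights by a positive semidefinite matrix lets the model search for relevant linear combinations of inputs (Vivarelli and Williams, 1999). Both versions lead to a non-convex problem, for which gradient methods return a stationary point. Cai (2026, Section 2.6) cautions that different basins may give different patterns of relevant inputs. A justification of ARD must therefore cover local solutions.

Several lines of work address parts of this question. Jiang and Tokdar (2021) proved variable selection consistency for a fully Bayesian GP with a prior over subsets of inputs. Qaqish et al. (2026) obtained sharp asymptotics for the maximum likelihood estimator with a single squared-exponential lengthscale. Chen et al. (2022) analyzed mini-batch stochastic gradient descent (SGD) for the signal and noise variances when the lengthscale is known. The closest work concerns kernel ridge regression with learned weights, which can discard noise variables or directions without a sparsity penalty (Jordan et al., 2021; Chen et al., 2023). In particular, Ruan et al. (2025) showed that stationary points of the population ridge objective discard Gaussian noise variables. They also showed that, with the Gaussian kernel, stationary points can miss variables whose effects are nonlinear.

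These ridge regression results do not settle the question for the marginal likelihood. Its implicit ridge parameter is of order $1/n$, so the fitted function interpolates the noise along a growing number of directions. In the model studied here, an irrelevant input costs only $\mathrm{polylog}(n)/n$ per observation. This is far below the $n^{-1/2}$ error of a standard uniform convergence argument. To our knowledge, selection consistency of marginal likelihood ARD has not been established in this model even for the global optimum.

We make three contributions.

- First, we show that stationary points retain every relevant direction. The proof uses the fact that a GP sample path is non-degenerate in all relevant directions simultaneously.

- Second, we show that stationary points remove every irrelevant direction. We contract the metric along those directions and prove that the empirical objective strictly decreases. Together, the two results give exact variable selection and subspace recovery.

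- Third, we turn this description into a training guarantee. It covers the global optimum and the limit points of mini-batch SGD started from the shortest allowed lengthscales.

Section 2 defines the model and the objective. Section 3 describes the stationary points, and Section 4 treats training. Section 5 discusses limitations. All proofs are in the Supplementary Material below.

## 2 Background and Problem Setup

### 2.1 Gaussian Process Regression with a Learned Metric

For $\theta=(v,\Gamma,\sigma^2)$, consider noise variance $\sigma^2$ and the kernel
$$k_\theta(x,x')=v\exp\{-\tfrac12(x-x')^T\Gamma(x-x')\},\qquad x,x'\in\mathbb R^d .$$
The parameter set is $\Theta=[v_-,v_+]\times\mathcal G\times[\sigma_-^2,\sigma_+^2]$, with arbitrary fixed positive bounds. In the *full model*, $\mathcal G=\{\Gamma:0\preceq\Gamma\preceq\gamma_+I\}$. In the *diagonal model*, $\mathcal G$ consists of the diagonal matrices in this set. Zero weights are allowed in both.

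We write $\gamma_1\ge\dots\ge\gamma_d$ for the eigenvalues of $\Gamma$ and $q_1,\dots,q_d$ for orthonormal eigenvectors. In the diagonal model these are coordinate vectors.

### 2.2 The Marginal Likelihood and Its Mini-batch Version

Given observations $(x_j,y_j)_{j\le n}$ and a batch $B$ of $m$ indices, let $K=(k_\theta(x_j,x_l))_{j,l\in B}$ and $\Sigma=K+\sigma^2I$. Define
$$\ell_B(\theta)=\tfrac12y_B^T\Sigma^{-1}y_B+\tfrac12\log\det\Sigma,\qquad L(\theta)=\binom nm^{-1}\sum_{|B|=m}\ell_B(\theta).\tag{2.1}$$
For $m=n$, this is the usual negative log marginal likelihood. For $m<n$, it is the function for which a random batch gives an unbiased gradient. We study this average as an objective in its own right, as Zeng et al. (2024) did for the Cox partial likelihood.

Throughout, $b=\log m$. All limits are taken as $m\to\infty$, uniformly in $n\ge m$.

Fix $M\ge0$. We call $\theta\in\Theta$ **$M$-stationary** if
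$$\langle\nabla_\Gamma L(\theta),\Gamma'-\Gamma\rangle\ge0\ \text{ for all }\Gamma'\in\mathcal G,\qquad\text{and}\qquad \partial_vL(\theta)\ge-b^M.\tag{2.2}$$
Every first-order stationary point of $L$ on $\Theta$ with $v<v_+$ satisfies (2.2). So does every point of $\Theta$ that is stationary when the only constraints are $v,\sigma^2>0$ and $\Gamma\succeq0$. This includes local minima and saddle points. The second condition excludes only points held at the artificial cap $v_+$ by a large gradient, and it can be checked from the data. Stationarity in $\sigma^2$ is not required.

## 3 Relevance at Stationary Points

We use the following assumptions.

- **(A1)** The inputs are i.i.d. from $\mu=N(0,I_d)$, with $d$ fixed.
- **(A2)** $y_j=f(x_j)+\varepsilon_j$, where $f$ is a centered GP with kernel $k_{\theta_*}$ and the $\varepsilon_j$ are i.i.d. $N(0,\sigma_*^2)$. The inputs, the process and the errors are independent.
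- **(A3)** $\theta_*=(v_*,\Gamma_*,\sigma_*^2)$ is a fixed element of $\Theta$, and $r=\operatorname{rank}\Gamma_*\ge1$.

Let $Q$ be the orthogonal projection onto the range of $\Gamma_*$, and let $P=I-Q$. Then $f(x)=f(Qx)$. Neither $Q$ nor $r$ is known. In the full model, any nonsingular Gaussian input law reduces to (A1) by an affine change of variables, with the cap on $\Gamma$ expressed in the new variables.

### 3.1 Retention of the Relevant Directions

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Let $\|\cdot\|_\theta$ be the norm of the reproducing kernel Hilbert space $\mathcal H_\theta$ of $k_\theta$. With $\lambda=\sigma^2/m$, define
$$\mathcal E(\theta)=\min_{g\in\mathcal H_\theta}\{\|g\|_\theta^2+\lambda^{-1}\|f-g\|^2\}.\tag{3.1}$$
This measures the cost of representing $f$ to the accuracy available from $m$ observations.

**Theorem 1.** *Assume (A1)–(A3), and fix $M\ge0$ and $t\in(0,1/2)$. There is a constant $C_0$, independent of $t$, such that with probability tending to one every $M$-stationary point satisfies*

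*(a) $|Qq_i|^2\le b^{C_0}(\gamma_i+1/m)$ for all $i$;*

*(b) $\Gamma\succeq\Gamma_*-2t\gamma_+I$;*

*(c) $\mathcal E(\theta)\le m^{2t}$.*

**Remark 1.** Part (b) says that no relevant weight is asymptotically underestimated. This does not conflict with the examples of Ruan et al. (2025), in which certain moments of the regression function vanish. Lemma 4 shows that a GP sample path almost surely avoids such cancellations.

### 3.2 Removal of the Irrelevant Directions

Consider the path $\Gamma_s=e^{sP}\Gamma e^{sP}$, which stays in $\mathcal G$ for $s\le0$. A dot denotes the derivative along this path at $s=0$. By (2.2), an $M$-stationary point has $\dot L\le0$. On functions, the path acts through the operator
$$\mathcal Dg(x)=(Px)^T\nabla g(x).$$
Let $\bar g$ be the minimizer in (3.1), and set $h=f-\bar g$. Define
$$\langle g,g'\rangle_\lambda=\langle g,g'\rangle+\lambda\langle g,g'\rangle_\theta ,$$
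with norm $\|\cdot\|_\lambda$. Our analysis starts from the following identity.

**Lemma 1.** *Let $Z$ be an orthonormal basis of the range of $P$. If $g$ and all its derivatives belong to $\mathcal H_\theta$, then*
$$-\langle h,\mathcal Dg\rangle=\sum_{z\in Z}\langle\partial_z\bar g,\partial_zg\rangle_\lambda .$$

**Remark 2.** With $g=\bar g$, the identity says that contraction cannot worsen the population ridge objective. This is the Gaussian denoising property of Ruan et al. (2025). We also need the identity for general $g$, because it bounds the sampling fluctuation of $\dot L$ in terms of the square root of this population gain. The remaining fluctuation is dominated by the derivative of the log determinant.

**Theorem 2.** *Assume (A1)–(A3), and fix $M\ge0$ and $\eta\in(0,1/2]$. There is $c>0$ such that, with probability tending to one, every $M$-stationary point satisfies*
$$\operatorname{tr}(P\Gamma)\le\begin{cases}m^{-1+\eta},&r\ge2,\\ m^{-c},&r=1.\end{cases}$$

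**Corollary 1.** *Let $\hat Q$ project onto the eigenvectors of $\Gamma$ with eigenvalue above $1/\log m$. With probability tending to one, the following hold at every $M$-stationary point.*

*(a) In the diagonal model, $\hat Q=Q$.*

*(b) In the full model, $\operatorname{rank}\hat Q=r$ and $\|\hat Q-Q\|_F^2\le C\operatorname{tr}(P\Gamma)$. In particular, $\|\hat Q-Q\|_F\le m^{-1/2+o(1)}$ when $r\ge2$.*

**Remark 3.** For $m=n$ and $2\le r<d$, the exponent $1/2$ is optimal. Let $O$ rotate a relevant direction towards an irrelevant one by an angle $\varphi$. Then $f(O\,\cdot)$ has metric $O^T\Gamma_*O$. By convexity, the Kullback–Leibler divergence between the two data laws is at most
$$n\,\mathbb E\{f(x)-f(Ox)\}^2/(2\sigma_*^2)\le Cn\varphi^2 .$$
Le Cam's two-point argument then gives a minimax lower bound of order $n^{-1/2}$.

## 4 Guarantees for Mini-batch Training

A constrained optimizer could stop at the cap $v_+$ with a large gradient. A simple initialization prevents this. Choose any $v_0\in[v_-,v_+]$, set $\Gamma_0=\gamma_+I$, and let $\sigma_0^2$ minimize $L(v_0,\Gamma_0,\cdot)$. From $\theta_0=(v_0,\Gamma_0,\sigma_0^2)$, run
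$$\theta_{k+1}=\operatorname{Proj}_\Theta\{\theta_k-\rho_k\nabla\ell_{B_k}(\theta_k)\},\tag{4.1}$$
with independent uniform batches. The step sizes satisfy $\sum_k\rho_k=\infty$ and $\sum_k\rho_k^2<\infty$.

**Theorem 3.** *Assume (A1)–(A3). There is a constant $M$ such that the data have the following properties with probability tending to one.*

*(a) Every first-order stationary point with $L(\theta)\le L(\theta_0)+1$ is $M$-stationary. In particular, every global minimizer is $M$-stationary.*

*(b) With probability at least $1-C_*\sum_k\rho_k^2$ over the batches, every limit point of (4.1) is $M$-stationary. Here $C_*<\infty$ depends on the data and $\Theta$, but not on the step sizes.*

**Remark 4.** Corollary 1 therefore applies to maximum likelihood and to SGD with sufficiently small steps. The practical prescription is to start with short lengthscales, fit the noise variance, and then train all parameters together. The batch size may tend to infinity arbitrarily slowly relative to $n$.

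## 5 Discussion

In this model, stationary points of the ARD likelihood may differ in their numerical weights, but they agree asymptotically on which directions matter. We do not prove that the stationary point is unique, or that the retained weights converge to their true values. For one relevant direction, selection is exact but our polynomial exponent is not sharp.

The proof uses a fixed dimension, a fixed compact parameter range and Gaussian inputs. In the diagonal model it also uses independence of the input coordinates. Correlated inputs in that model, and dimensions that grow with the sample size, remain open.

---

# Supplementary Material

## S1 Notation and Preliminaries

Constants $c,C>0$ may change from line to line. They do not depend on $m$, $n$ or the candidate $\theta$, and $m$ is always sufficiently large. For a batch, $\mathbb P_m$ is the empirical average and $\mathbb P$ is the expectation over a new observation given $f$. We put $\mathbb G=\mathbb P_m-\mathbb P$. Unless stated otherwise, $\mathbb E_\omega$ integrates over $\omega\sim N(0,\Gamma)$.

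**Kernel identities.** Each $g\in\mathcal H_\theta$ has the representation
$$g(x)=\sqrt v\,\mathbb E_\omega[\psi(\omega)e^{\mathrm i\omega^Tx}],\qquad\|g\|_\theta^2=\mathbb E_\omega|\psi|^2.\tag{S1}$$
Hence $|g|\le\sqrt v\|g\|_\theta$ and $|\partial_{q_i}g|\le\sqrt{v\gamma_i}\|g\|_\theta$. Differentiation is skew-symmetric for $\langle\cdot,\cdot\rangle_\theta$.

The posterior mean on a batch is $\hat g=\sum_ja_jk_\theta(\cdot,x_j)$, where $a=\Sigma^{-1}y$ and $\sigma^2a_j=y_j-\hat g(x_j)$. It attains the minimum in the first of the identities
$$y^T\Sigma^{-1}y=\min_g\{\|g\|_\theta^2+\lambda^{-1}\mathbb P_m(y-g)^2\},\qquad 2v\,\partial_v\ell_B=\operatorname{tr}(K\Sigma^{-1})-\|\hat g\|_\theta^2.\tag{S2}$$

**Eigenfunctions.** For $\gamma>0$, define $\varrho,\nu,\kappa$ by
$$\gamma=\frac{\varrho}{(1-\varrho)^2},\qquad\varrho=e^{-\nu}\in(0,1),\qquad\kappa=\sqrt{1+4\gamma}=\coth(\nu/2).$$
The kernel $e^{-\gamma(x-x')^2/2}$ on $L^2(N(0,1))$ has eigenvalues $(1-\varrho)\varrho^j$ and orthonormal eigenfunctions
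$$e_j(x)=\kappa^{1/4}e^{-(\kappa-1)x^2/4}\,\mathrm{He}_j(\sqrt\kappa x)/\sqrt{j!}$$
(Rasmussen and Williams, 2006, Section 4.3.1). With $Ae_j=\sqrt j\,e_{j-1}$, the Hermite recurrences give
$$x=\frac{A+A^*}{\sqrt\kappa},\qquad\partial=\frac{\kappa+1}{2\sqrt\kappa}(A-\varrho A^*).\tag{S3}$$
Mehler's formula gives, for $0\le s<1$,
$$\sum_js^je_j(x)^2=\sqrt{\frac{\kappa}{1-s^2}}\;e^{\beta(s)x^2},\qquad\beta(s)=\frac12-\frac{\kappa(1-s)}{2(1+s)}.\tag{S4}$$
Since $2\beta(\varrho^t)=1-\tanh(t\nu/2)/\tanh(\nu/2)$, we have
$$\beta(s)\le\kappa s,\qquad\beta(\varrho^t)\le\frac{1-t}2\quad(0<t<1),\qquad\beta(\varrho^{1/2})=\frac{1-\tanh^2(\nu/4)}4.\tag{S5}$$

For $\Gamma\succ0$, take tensor products in the coordinates $q_i^Tx$. This gives eigenfunctions $e_\alpha$ of the integral operator $T$ of $k_\theta$, with eigenvalues $\lambda_\alpha=v\prod_i(1-\varrho_i)\varrho_i^{\alpha_i}$. The operator $S=T(T+\lambda)^{-1}$ has eigenvalues $S_\alpha$ satisfying
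$$S_\alpha\asymp\min(1,e^{b-\alpha\cdot\nu}),\qquad S_\alpha(1-S_\alpha)\le Ce^{-|b-\alpha\cdot\nu|}.\tag{S6}$$
The functions $u_\alpha=S_\alpha^{1/2}e_\alpha$ form an orthonormal basis for $\langle\cdot,\cdot\rangle_\lambda$. We write $u(x)=(u_\alpha(x))_\alpha\in\ell^2$. Also
$$\bar g=Sf=Th/\lambda,\qquad \mathcal E(\theta)=\langle f,(T+\lambda)^{-1}f\rangle .$$
By (S1), all derivatives of $\bar g$ and $e_\alpha$ belong to $\mathcal H_\theta$.

Let $\chi=\tanh^2(\nu(\gamma_+)/4)>0$, and define the ball $\mathbb B=\{x:|x|^2\le(2+\chi)b\}$.

**Concentration.** We use two standard bounds, each valid with probability at least $1-2e^{-s}$. For a standard Gaussian vector $\xi$,
$$|\xi^TW\xi-\operatorname{tr}W|\le C(\|W\|_F\sqrt s+\|W\|_{\rm op}s).\tag{S7}$$
For bounded i.i.d. Hilbert-valued variables (Pinelis, 1994),
$$|\mathbb GX|\le C\{(s\,\mathbb P|X|^2/m)^{1/2}+s\sup|X|/m\}.\tag{S8}$$

**Discarding rare batches.** Uniformly on $\Theta$, the loss $\ell_B$ and its first two derivatives are bounded by
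$$m^C\Big(1+\sum_{j\in B}(|x_j|^2+y_j^2)\Big)^C.\tag{S9}$$
Suppose each batch is exceptional with probability at most $m^{-N}$, where $N$ is a sufficiently large constant. By Cauchy–Schwarz and Markov's inequality, exceptional batches contribute $o_p(1)$ to $L$ and $\nabla L$, uniformly on $\Theta$. This does not require independence between batches.

## S2 Proof of Theorems

The lemmas used in this section are stated and proved in Section S3.

### S2.1 Proof of Theorem 1

Work on the events of Lemmas 2 and 4, and discard the irregular batches. Let $\theta$ be $M$-stationary.

**Step 1: consequences of stationarity.** By (2.2), (S2) and property (R3) of Lemma 2, the batch average of $\|\hat g\|_\theta^2$ is at most $b^C$. Put
$$\Psi_m(\omega)=\mathbb P_m[(y-\hat g)e^{\mathrm i\omega^Tx}],\qquad\Psi(\omega)=\mathbb P[(f-\hat g)e^{\mathrm i\omega^Tx}].$$
Then $v\mathbb E_\omega|\Psi_m|^2=\lambda^2\|\hat g\|_\theta^2$.

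Let $X=\operatorname{diag}(q_i^Tx_j)_j$. The derivative of $K$ in the direction $q_iq_i^T$ is $XKX-(X^2K+KX^2)/2$, and
$$a^TXKXa=v\lambda^{-2}\mathbb E_\omega|\partial_{q_i}\Psi_m|^2 .$$
On a regular batch, $\|X\|_{\rm op}\le b$ and $|a|+|Ka|\le Cb\sqrt m$. Also $\operatorname{tr}K=vm$. Therefore
$$2\langle\nabla_\Gamma\ell_B,q_iq_i^T\rangle\le-v\lambda^{-2}\mathbb E_\omega|\partial_{q_i}\Psi_m|^2+mb^C .$$
This direction is feasible when $\gamma_i<\gamma_+$. Averaging and using (2.2), we find a regular batch on which
$$\|\hat g\|_\theta^2+m\sum_{i:\gamma_i<\gamma_+}\mathbb E_\omega|\partial_{q_i}\Psi_m|^2\le b^C .$$

Fix that batch. By (S1) and (R2), the difference $\Psi_m-\Psi$ and its gradient are at most $b^C/\sqrt m$ on $|\omega|\le b$. They are at most $b^C$ everywhere, and $|\omega|>b$ has probability at most $e^{-cb^2}$. Hence
$$\mathbb E_\omega|\Psi|^2+\sum_{i:\gamma_i<\gamma_+}\mathbb E_\omega|\partial_{q_i}\Psi|^2\le b^C/m.\tag{S10}$$

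**Step 2: part (a).** Gaussian integration by parts gives
$$\partial_{q_i}\Psi=\mathrm i\,\mathbb P[\partial_{q_i}(f-\hat g)e^{\mathrm i\omega^Tx}]-(q_i^T\omega)\Psi .$$
We have $|\partial_{q_i}\hat g|\le b^C\sqrt{\gamma_i}$ and $|\Psi|\le b^C$. It follows that
$$\mathbb E_\omega\big|\mathbb P[\partial_{q_i}f\,e^{\mathrm i\omega^Tx}]\big|^2\le b^C(\gamma_i+1/m).\tag{S11}$$
For $\gamma_i=\gamma_+$, this holds simply because $\|\nabla f\|\le b$.

If $Qq_i\ne0$, put $z_i=Qq_i/|Qq_i|$ and $\epsilon_i^2=(\gamma_i+1/m)/|Qq_i|^2$. Apply Lemma 3 to
$$\zeta\mapsto b^{-1}\mathbb P[\partial_{z_i}f\,e^{\mathrm i\zeta^T\Gamma^{1/2}x}].$$
By (S11), for every $l$ with $Qq_l\neq0$ and every $k\le2r$,
$$(\gamma_l^{1/2}|Qq_l|)^k\,|\mathbb P[\partial_{z_i}\partial_{z_l}^kf]|\le b^C\epsilon_i^c.\tag{S12}$$

Choose $l$ with $|q_l^T\mathbb P\nabla f|\ge|\mathbb P\nabla f|/\sqrt d$. Then $|Qq_l|\ge d^{-1/2}$. Lemma 4(a), together with (S12) for $i=l$ and $k=0$, gives $\epsilon_l\ge b^{-C}$. Thus $\gamma_l\ge b^{-C}$.

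For any other $i$, choose the order $k$ supplied by Lemma 4(a). Then (S12) gives $\epsilon_i\ge b^{-C}$. This proves (a), with an exponent that does not involve $t$.

**Step 3: part (b).** Fix $C_1>C_0/t$. Let $\Pi$ project onto the $q_i$ with $\gamma_i\ge b^{-C_1}$. Part (a) gives $\|(I-\Pi)Q\|_{\rm op}=o(1)$. We claim that
$$\Pi\Gamma_*\Pi\preceq(1+t)\Pi\Gamma\Pi.\tag{S13}$$

For $W\succeq0$, write $\widetilde W=W(I+2W)^{-1}$. Let $j=\lceil\log^2b\rceil$, and let $z$ be a unit vector in the range of $\Pi$. Apply Lemma 3 to $b^{-C}\Psi(\Gamma^{1/2}\zeta)$, using (S10). The vector $\Gamma^{-1/2}z$, defined within that range, has length at most $b^{C_1/2}$. Thus
$$|\mathbb P[(f-\hat g)(z^Tx)^k]|\le k!\,b^{C+C_1k/2}m^{-c},\qquad k\le2j .$$
For such $k$, the prefactor and the coefficients of $\mathrm{He}_k$ are $m^{o(1)}$. Consequently
$$|\mathbb P[\partial_z^k(f-\hat g)]|=|\mathbb P[(f-\hat g)\mathrm{He}_k(z^Tx)]|\le m^{-c}.$$
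By (S1),
$$|\mathbb P\partial_z^k\hat g|^2\le v\|\hat g\|_\theta^2\,\mathbb E_\omega[(z^T\omega)^{2k}e^{-|\omega|^2}]\le b^C(2k-1)!!\,(z^T\widetilde\Gamma z)^k .$$
Lemma 4(b) now supplies $k\in[j,2j]$ with
$$j^{-C}(z^T\widetilde\Gamma_*z)^k\le b^C(z^T\widetilde\Gamma z)^k+m^{-c}.$$
The last term can be absorbed, since $z^T\widetilde\Gamma z\ge cb^{-C_1}$. Taking $k$th roots gives $\Pi\widetilde\Gamma_*\Pi\preceq(1+o(1))\Pi\widetilde\Gamma\Pi$.

Put $W_1=\Pi\Gamma_*\Pi$ and $W_2=(1+t)\Pi\Gamma\Pi$. Since $\|(I-\Pi)Q\|_{\rm op}=o(1)$,
$$\widetilde W_1=\Pi\Gamma_*^{1/2}(I+2\Gamma_*^{1/2}\Pi\Gamma_*^{1/2})^{-1}\Gamma_*^{1/2}\Pi\preceq(1+o(1))\Pi\widetilde\Gamma_*\Pi .$$
Also $\widetilde W_2\succeq(1+ct)\Pi\widetilde\Gamma\Pi$, so $\widetilde W_1\preceq\widetilde W_2$. The identity $2\widetilde W=I-(I+2W)^{-1}$ yields $W_1\preceq W_2$, which is (S13). Part (b) follows because $\Gamma_*=\Pi\Gamma_*\Pi+o(1)$.

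**Step 4: part (c).** Let $\Theta_0$ be the deterministic set of parameters satisfying (a) and (S13). We first bound $\mathbb E\mathcal E(\theta)$ on this set.

In one dimension, the operator with kernel $e^{\mathrm i\sqrt\gamma\zeta x}$ on $L^2(N(0,1))$ is normal. Its product with its adjoint has kernel $e^{-\gamma(x-x')^2/2}$, whose spectrum is simple. Therefore
$$|\langle e^{\mathrm i\omega x},e_j\rangle|^2=(1-\varrho)\varrho^je_j(\omega/\sqrt\gamma)^2 .$$
For $\Gamma\succ0$, summing over $\alpha$ gives
$$\mathbb E\,\mathcal E(\theta)=\frac{v_*}{v}\,\mathbb E_{\omega\sim N(0,\Gamma_*)}|u(\Gamma^{-1/2}\omega)|^2.\tag{S14}$$

Set $s_i=\min(\varrho_i^t,m^{1-t}\varrho_i)$. Then $S_\alpha\le Cm^t\prod_is_i^{\alpha_i}$. To see this, use $S_\alpha\le\lambda_\alpha/\lambda$ if $\alpha_i\ge1$ for some $i$ with $\varrho_i<1/m$. Otherwise use $S_\alpha\le(\lambda_\alpha/\lambda)^t$. Equations (S4) and (S5) give
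$$\mathbb E\mathcal E(\theta)\le Cm^t\,\mathbb E_{\omega\sim N(0,\Gamma_*)}\exp\Big\{\frac{1-t}2\sum_{\gamma_i\ge b^{-C_1}}\frac{(q_i^T\omega)^2}{\gamma_i}+C\sum_{\gamma_i<b^{-C_1}}\frac{(q_i^T\omega)^2}{(\gamma_i+1/m)^{1-t}}\Big\}.$$
This inequality extends to singular $\Gamma$ by continuity.

View the exponent as a quadratic form in a standard Gaussian vector. By (S13), its first part has operator norm at most $(1-t^2)/2$. By (a), its second part has norm at most $Cb^{C_0-C_1t}=o(1)$. Hence $\mathbb E\mathcal E(\theta)\le Cm^t$ on $\Theta_0$.

Finally, $\mathcal E(\theta)$ is a nonnegative Gaussian quadratic form, and its Lipschitz constant in $\theta$ is at most $Cm^2\|f\|^2$. Apply (S7) with $s=b^2$ on an $m^{-3}$-net of $\Theta_0$. This gives $\sup_{\Theta_0}\mathcal E\le Cb^2m^t\le m^{2t}$ with probability tending to one. ∎

### S2.2 Proof of Theorem 2 and Corollary 1

Theorem 2 is trivial when $r=d$, so assume $r<d$. Let $c_*$ be half the smallest positive eigenvalue of $\Gamma_*$. Take $t\le t_0$, with $t_0$ from Lemma 6, so small that $2t\gamma_+\le c_*$. Put
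$$\tau_m=m^{-1+\eta/2}\ \ (r\ge2),\qquad \tau_m=m^{-c_1}\ \ (r=1),$$
where $c_1$ comes from Lemma 6 for a sufficiently large fixed $N$.

Condition on $f$ in the event of Lemma 2, and consider
$$\Theta_f=\{\theta\in\Theta:\mathcal E(\theta)\le m^{2t},\ \gamma_r\ge c_*,\ \gamma_{r+1}\ge\tau_m\}.$$
By (S9), there is a net of $\Theta_f$ with at most $m^C$ points that approximates $\dot\ell_B$ to within $1$ on every regular batch. This exponent $C$ does not depend on $N$ or $c_1$. Moving each net point very slightly towards $\Gamma=\gamma_+I$, we may assume that it has $\Gamma\succ0$ and $\mathcal E\le m^{3t}$.

Apply Lemma 6 at each net point. Except with probability $m^{C-N}+e^{-cb^2}$, a batch satisfies
$$\inf_{\Theta_f}\dot\ell_B\ge1-m^{\chi/4}\,\mathbf 1\{x_j\notin\mathbb B\text{ for some }j\in B\}.$$
The exceptional batches may be discarded. The indicator has expectation at most $m^{-\chi/3}$. Averaging and applying Markov's inequality gives $\inf_{\Theta_f}\dot L\ge1-o_p(1)$.

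Thus $\Theta_f$ contains no $M$-stationary point. By Theorem 1(b) and (c), every $M$-stationary point must have $\gamma_{r+1}<\tau_m$. Theorem 1(a) then gives
$$\sum_{i\le r}|Pq_i|^2=\sum_{i>r}|Qq_i|^2\le Cb^{C_0}\tau_m .$$
Hence $\operatorname{tr}(P\Gamma)=\sum_i\gamma_i|Pq_i|^2\le Cb^{C_0}\tau_m$, which proves Theorem 2.

For the corollary, $\gamma_r\ge c_*$. If $r<d$, then also $\gamma_{r+1}\le\operatorname{tr}(P\Gamma)=o(1/b)$. Thus $\hat Q$ has rank $r$, and
$$\|\hat Q-Q\|_F^2=2\sum_{i\le r}|Pq_i|^2\le2\operatorname{tr}(P\Gamma)/c_* .$$
In the diagonal model both are coordinate projections, so a distance below one forces equality. ∎

### S2.3 Proof of Theorem 3

**(a)** Let $\theta'=(v_0,\gamma_+I,\sigma_*^2)$. Use (S14) with $S_\alpha\le(\lambda_\alpha/\lambda)^{1/b}$, and then (S4) and (S5). Since $\Gamma_*\preceq\gamma_+I$,
$$\mathbb E\mathcal E(\theta')\le Cb^{d/2}\,\mathbb E_{\zeta\sim N(0,I)}e^{(1-1/b)|\zeta|^2/2}=Cb^d .$$
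Insert $\bar g$ in (S2). With $\Lambda_B$ as in Lemma 2, a regular batch satisfies
$$2\ell_B(\theta')-\Lambda_B\le b^C+\|\bar g\|_{\theta'}^2+\sigma_*^{-2}\sum_{j\in B}\{h(x_j)^2+2\varepsilon_jh(x_j)\}.$$
The expected absolute value of the right side is at most $b^C$. Its batch average is therefore at most $b^{C+1}$ with probability tending to one.

Now $L(\theta_0)\le L(\theta')$. Property (R3) shows that the batch average of $\|\hat g\|_\theta^2$ is at most $b^C$, simultaneously for all $\theta$ with $L(\theta)\le L(\theta_0)+1$. By (S2), all these points satisfy $\partial_vL\ge-b^M$ for a fixed $M$.

**(b)** We use the Moreau envelope argument of Davis and Drusvyatskiy (2019). Fix the data. Let $H>0$ be a Lipschitz constant of $\nabla L$, and let $G$ bound all batch gradients. Define
$$\phi(\theta)=\min_{\theta'\in\Theta}\{L(\theta')+H|\theta'-\theta|^2\}.$$
The minimizer $\bar\theta$ is unique and Lipschitz in $\theta$, by strong convexity. Smoothness and $\phi\le L$ give
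$$\langle\nabla L(\theta),\bar\theta-\theta\rangle\le-H|\bar\theta-\theta|^2/2 .$$
Since projection is nonexpansive,
$$\phi(\theta_{k+1})\le\phi(\theta_k)-H^2\rho_k|\bar\theta_k-\theta_k|^2+HG^2\rho_k^2+\xi_k,$$
where $\xi_k$ is a martingale difference bounded by $4HG\operatorname{diam}(\Theta)\rho_k$.

The series $\sum_k\xi_k$ converges almost surely, so $\sum_k\rho_k|\bar\theta_k-\theta_k|^2<\infty$. The quantity $|\bar\theta_k-\theta_k|$ changes by $O(\rho_k)$ per step, and $\sum_k\rho_k=\infty$. It therefore tends to zero. Every limit point thus satisfies $\bar\theta=\theta$, which implies stationarity and $\phi(\theta)=L(\theta)$.

By Doob's inequality, $\sup_k\phi(\theta_k)\le L(\theta_0)+1$ with probability at least $1-C_*\sum_k\rho_k^2$. Part (a) completes the proof. ∎

## S3 Technical Lemmas and Proofs

### S3.1 Proof of Lemma 1

The normal equation for (3.1) is $\langle h,g\rangle=\lambda\langle\bar g,g\rangle_\theta$. For $z\in Z$ we have $\partial_zh=-\partial_z\bar g$. Gaussian integration by parts gives
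$$\langle h,(z^Tx)\partial_zg\rangle=-\langle\partial_z\bar g,\partial_zg\rangle+\langle h,\partial_z^2g\rangle .$$
By the normal equation and skew-symmetry, the last term is $-\lambda\langle\partial_z\bar g,\partial_zg\rangle_\theta$. Sum over $z\in Z$. ∎

### S3.2 Regular Batches

**Lemma 2.** *There is an event depending only on $f$, with probability tending to one, on which $\sup_{|x|\le b}|f|\le b$ and $\|f\|+\|\nabla f\|\le b$. Given such an $f$, a batch is regular with probability at least $1-e^{-cb^2}$. Regular means:*

*(R1) $|x_j|\le b$ and $|\varepsilon_j|\le b$ for all $j\in B$.*

*(R2) $\sup_{|\omega|\le2b}|\mathbb G[\xi e^{\mathrm i\omega^Tx}]|\le b^C/\sqrt m$ for $\xi\in\{1,x,y,xy\}$.*

*(R3) With $\Lambda_B=|\varepsilon_B|^2/\sigma_*^2+m\log\sigma_*^2$, every $\theta\in\Theta$ satisfies*
$$\operatorname{tr}(K\Sigma^{-1})\le\log\det(I+K/\sigma^2)\le b^C,\qquad 2\ell_B(\theta)-\Lambda_B\ge\|\hat g\|_\theta^2-b^C .$$

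*Proof.* The bounds on $f$ follow from Gaussian concentration on unit cubes and Markov's inequality. Property (R1) is a Gaussian tail bound. For (R2), truncate as in (R1) and apply Hoeffding's inequality on a frequency grid of mesh $1/m$.

By (S1), $|\partial^\alpha g(0)|\le C^{1+|\alpha|}\sqrt{\alpha!}\,\|g\|_\theta$. Hence the Taylor polynomial of degree $\lceil b^3\rceil$ approximates $g$ on $|x|\le b$ to within $m^{-2}\|g\|_\theta$. Similarly, $\partial^\alpha f(0)$ has standard deviation at most $C^{1+|\alpha|}\sqrt{\alpha!}$. We may therefore include in the event that the remainder for $f$ is at most $m^{-2}$.

Let $\Pi_0$ project $\mathbb R^m$ onto the evaluations of polynomials of this degree. Its rank is at most $b^C$, and it depends only on the inputs. The approximation shows that all but $b^C$ eigenvalues of $K$ are at most $m^{-3}$. The others are at most $vm$, which proves the first part of (R3).

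With the required probability, $|\Pi_0\varepsilon_B|^2\le b^C$ and $\big||\varepsilon_B|^2-m\sigma_*^2\big|\le b\sqrt m$. By (S2), $\|\hat g\|_\theta\le Cb\sqrt m$. Projecting the residual with $I-\Pi_0$ then gives $m\mathbb P_m(y-\hat g)^2\ge|\varepsilon_B|^2-b^C$. Therefore
$$2\ell_B(\theta)\ge\|\hat g\|_\theta^2+|\varepsilon_B|^2/\sigma^2+m\log\sigma^2-b^C .$$
The minimum of the two middle terms over $\sigma^2>0$ is at least $\Lambda_B-Cb^2$. ∎

### S3.3 Propagation of Smallness

**Lemma 3.** *Let $F$ be entire on $\mathbb C^d$, with $|F(\zeta)|\le e^{\gamma_+|\zeta|^2}$ and $\|F\|\le\epsilon$. Then*
$$|\partial_z^kF(0)|\le Ck!\,|z|^k\epsilon^c\qquad\text{for all }k\ge0,\ z\in\mathbb R^d,$$
*where $c,C$ depend only on $d$ and $\gamma_+$.*

*Proof.* The case $\epsilon\ge1$ follows from Cauchy's estimate, so let $\epsilon<1$. A polynomial of degree $N\ge1$ is bounded on the unit polydisc by $C_2^N$ times its $L^2([-1,1]^d)$ norm. This follows by expanding it in Legendre polynomials.

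Cauchy's estimates on a sufficiently large fixed polydisc bound the degree-$N$ Taylor remainder of $F$ on the unit polydisc by $C(2C_2)^{-N}$. Hence $|F|\le C(C_2^N\epsilon+2^{-N})$ there. Take $N=\lceil\log(1/\epsilon)/\log(2C_2)\rceil$, and apply Cauchy's estimate along $z$. ∎

### S3.4 Non-degeneracy of the Sample Path

**Lemma 4.** *Let $j=\lceil\log^2b\rceil$. The following hold with probability tending to one.*

*(a) $|\mathbb P\nabla f|\ge1/b$. For all unit $z,z'$ in the range of $Q$,*
$$\max_{0\le k\le2r}|\mathbb P[\partial_z\partial_{z'}^kf]|\ge1/b .$$

*(b) For every $z\in\mathbb R^d$, there is $k\in[j,2j]$ such that*
$$|\mathbb P\partial_z^kf|^2\ge j^{-C}(2k-1)!!\,(z^T\widetilde\Gamma_*z)^k,\qquad\widetilde\Gamma_*=\Gamma_*(I+2\Gamma_*)^{-1}.$$

*Proof.* Let $X$ be an $\mathbb R^N$-valued random field on a compact $p$-dimensional manifold, with uniformly bounded one-point densities. For $s\le1\le H$, a net of mesh $s/H$ gives
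$$\Pr(\min|X|\le s,\ \operatorname{Lip}X\le H)\le CH^ps^{N-p}.\tag{S15}$$

(a) The polynomials $(z^T\omega)(\mathrm iz'^T\omega)^k$ are linearly independent on the range of $Q$. So the Gaussian vector $(\mathbb P[\partial_z\partial_{z'}^kf])_{k\le2r}$ is nondegenerate, uniformly in $(z,z')$ by compactness. Apply (S15) with $N=2r+1$ and $p=2r-2$. Letting $s\to0$ and then $H\to\infty$ shows that its minimum norm is almost surely positive. Also $\mathbb P\nabla f\ne0$ almost surely. Neither quantity depends on $m$, which proves (a).

(b) The claim is homogeneous in $z$ and depends only on $Qz$. We may thus restrict $z$ to the ellipsoid $z^T\widetilde\Gamma_*z=1$ in the range of $Q$. On it,
$$\operatorname{Var}(\mathbb P\partial_z^kf)=v_*\det(I+2\Gamma_*)^{-1/2}(2k-1)!!.$$
Let $X_k(z)$ be the standardized variable. The correlation of $X_k(z)$ and $X_l(z)$ is zero if $k+l$ is odd. Otherwise its absolute value is
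$$(k+l-1)!!\big/\sqrt{(2k-1)!!\,(2l-1)!!}.$$
Choose $r$ orders in $[j,2j]$, separated by at least $j/(2r)$. By Stirling's formula, their correlations tend to zero, so their joint density is bounded.

A polynomial of degree at most $2j$ on a fixed ellipsoid has Lipschitz constant at most $j^C$ times its $L^2$ norm. The chosen fields therefore have Lipschitz constant at most $j^{C+1}$ with probability tending to one. Apply (S15) with $N=r$, $p=r-1$ and $s$ a sufficiently negative power of $j$. ∎

### S3.5 Spectral Estimates

Assume $\Gamma\succ0$ and $r<d$. Put $w=\mathcal Du$ and $R=\mathbb P[uw^T]$, and define
$$p_i=|Pq_i|^2,\quad J_i=1+\frac b{\nu_i},\quad J=\sum_ip_iJ_i,\quad D=\prod_iJ_i,\quad\Delta^2=m\sum_{z\in Z}\|\partial_z\bar g\|_\lambda^2 .$$
Note that $1\le J\le Cb$ and $D\le Cb^d$. Lemma 1 gives $\Delta^2=-m\langle h,\mathcal D\bar g\rangle$.

**Lemma 5.**

*(a) The function $\Omega=(1+|x|^2)(|u|^2+|\nabla u|^2)$ satisfies*
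$$\Omega\le Cm(1+|x|^2),\qquad\sup_{\mathbb B}\Omega\le m^{1-\chi/4},\qquad\mathbb P[\Omega\mathbf 1_{\mathbb B^c}]\le m^{-\chi/4}.$$

*(b) $\mathbb P|u|^2\le CD$, $\mathbb P|w|^2\le b^C$, and $\|\mathcal Dg\|\le CJ\|g\|_\lambda$ for all $g\in\mathcal H_\theta$.*

*(c) $\sqrt m\|\mathcal D\bar g\|\le C\sqrt J\Delta$ and $\sqrt m\,|\mathbb P[hw]|\le C\sqrt J\Delta+\|h\|/\sqrt m$.*

*(d) If $\gamma_1\ge c_*$ and $\gamma_{r+1}\ge m^{-1+\eta}$, with $0<\eta\le1/2$, then*
$$\sigma^2\operatorname{tr}R-\sigma_*^2\operatorname{tr}\{R(I-S)\}\ge c_\eta JD .$$

*Proof.* (a) The first bound follows from $S_\alpha\le\lambda_\alpha/\lambda$, together with $\sum\lambda_\alpha e_\alpha^2=v$ and $\sum\lambda_\alpha|\nabla e_\alpha|^2=v\operatorname{tr}\Gamma$.

For the others, use $S_\alpha\le(\lambda_\alpha/\lambda)^{1/2}$ in (S4) and (S5). The off-diagonal Mehler kernel is a bounded multiple of the exponential of a quadratic form with bounded coefficients. Differentiating once in each argument therefore costs a factor $C(1+|x|^2)$. We obtain
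$$\Omega(x)\le C\sqrt m\,(1+|x|^2)^2e^{(1-\chi)|x|^2/4}.$$
Up to powers of $b$, the supremum on $\mathbb B$ is at most $m^{1-(\chi+\chi^2)/4}$. Likewise, the integral outside $\mathbb B$ is at most $m^{-(3\chi+\chi^2)/4}$.

(b) The $\nu_i$ are bounded below. Hence the number of indices with $\alpha\cdot\nu\in[k,k+1)$ is at most $C\prod_{i\ge2}(1+k/\nu_i)$, and each has $1+\alpha_i\le C(1+k/\nu_i)$. The number with $\alpha\cdot\nu\le k$ is at most $\prod_i(1+k/\nu_i)$. With (S6), these counts give
$$\begin{gathered}\sum_\alpha S_\alpha\le CD,\qquad\sum_\alpha S_\alpha(1+|\alpha|)^2\le b^C,\\ \sum_\alpha S_\alpha(1-S_\alpha)(1+\alpha_i)\le CJ_iD/J_1 .\end{gathered}\tag{S16}$$
Similarly, $S_\alpha(1+\alpha_i)\le CJ_i$ and $S_\alpha(1+\alpha_i)(1+\alpha_l)\le CJ_iJ_l$.

For $z\in Z$, we have $|z^Tq_i|\le\sqrt{p_i}$. Expanding $z^Tx$ and $\partial_z$ by (S3) proves (b). It also gives
$$\|(z^Tx)g\|\le C\sqrt J\|g\|_\lambda.\tag{S17}$$

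(c) The first inequality is (S17) applied to each $\partial_z\bar g$. For the second, observe that
$$|\mathbb P[hw]|=\sup_{\|g\|_\lambda\le1}\langle h,\mathcal Dg\rangle .$$
Split $g=g_1+g_2$, where $g_1$ contains the indices with $\alpha\cdot\nu\le4b$. By (S3) and (S6), $\|\mathcal Dg_2\|\le1/m$.

On the indices of $g_1$, we have $1+\alpha_i\le4J_i$. In the $\mathcal H_\theta$-orthonormal basis $\sqrt{\lambda_\alpha}e_\alpha$, the operator $\partial_{q_i}$ has matrix $(\kappa_i+1)\sqrt{\varrho_i}(A_i-A_i^*)/(2\sqrt{\kappa_i})$. Together with (S3), this gives $\|\partial_zg_1\|_\lambda\le C\sqrt J$. Lemma 1 then yields $\sqrt m|\langle h,\mathcal Dg_1\rangle|\le C\sqrt J\Delta$.

(d) By (S3),
$$R_{\alpha\alpha}=S_\alpha\sum_i\frac{p_i}{\kappa_i}\Big(\alpha_i-\frac{\kappa_i-1}2\Big).$$
Call $i$ active if $\gamma_i\ge m^{-1+\eta}$. For such an $i$, we have $\nu_i\le(1-\eta/2)b$. Consider the indices with
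$$1\le\alpha_i\le(1-\eta/2)b/\nu_i,\qquad0\le\alpha_l\le\eta b/(2d\nu_l)\quad(l\ne i).$$
They satisfy $S_\alpha\ge c$. Hence $\sum_\alpha S_\alpha\alpha_i\ge c_\eta J_iD$.

There are at least $r+1$ active indices, so their $p_i$ sum to at least one. Inactive indices have $J_i\le3$. Thus $\sum_{i\text{ active}}p_iJ_i\ge cJ$, and the terms containing $\alpha_i$ contribute at least $c_\eta JD$ to $\operatorname{tr}R$.

The remaining terms contribute $O(JD/b)$, because $\kappa_i-1\le C/\nu_i\le CJ_i/b$. Finally, $J_1\ge cb$, so (S16) gives $|\operatorname{tr}\{R(I-S)\}|\le CJD/b$. ∎

### S3.6 The Derivative on One Batch

**Lemma 6.** *There is $t_0>0$, depending only on $\chi$, with the following property. Fix $t\in(0,t_0]$, $\eta\in(0,1/2]$, $c_*>0$ and $N>0$, and let $r<d$. Let $f(x)=f(Qx)$ be deterministic, with $\sup_{|x|\le b}|f|\le b$. Suppose $\Gamma\succ0$, $\mathcal E(\theta)\le m^{3t}$, $\gamma_r\ge c_*$, and*
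$$\gamma_{r+1}\ge m^{-1+\eta}\ \ (r\ge2),\qquad\gamma_2\ge m^{-c_1}\ \ (r=1),$$
*where $c_1>0$ is a sufficiently small constant. Then, with probability at least $1-m^{-N}$,*
$$\dot\ell_B(\theta)\ge2-m^{\chi/4}\,\mathbf 1\{x_j\notin\mathbb B\text{ for some }j\in B\}.$$

*Proof.* In exponents of the form $Ct$ below, $C$ is an absolute constant.

**Step 1: an exact formula.** Let $\hat G=\mathbb P_m[uu^T]+I-S$, whose expectation is $I$. We have $k_\theta(x,x')=\lambda u(x)^T(I-S)^{-1}u(x')$. The push-through identity therefore gives $\hat g=u^T\hat G^{-1}\mathbb P_m[yu]$. Since $\bar g=u^T\mathbb P[fu]$,
$$\hat g=\bar g+\delta^Tu,\qquad\delta=\hat G^{-1}(\mathbb P_m[\varepsilon u]+\mathbb G[hu]).$$
The derivative of the kernel along $\Gamma_s$ is the sum of $\mathcal D$ applied to each of its arguments. Differentiating (2.1) gives
$$\sigma^2\dot\ell_B=-m\mathbb P_m[(\varepsilon+h-\delta^Tu)(\mathcal D\bar g+\delta^Tw)]+\sigma^2\operatorname{tr}(\hat G^{-1}\mathbb P_m[uw^T]).\tag{S18}$$

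**Step 2: concentration of the inputs.** Put $F_0=(u,w,\sqrt m\,\mathcal D\bar g)$ and $F=(F_0,\sqrt m\,h)$. The bound on $\mathcal E$ gives $\|\bar g\|_\theta^2+m\|h\|^2\le Cm^{3t}$. Lemma 1 and Lemma 5(c) give
$$\Delta\le C\sqrt{Jm}\|h\|\le m^{2t}.$$
Also $\sqrt m|\mathcal D\bar g(x)|\le\Delta|x||u(x)|$. By Lemma 5,
$$\begin{gathered}\mathbb P|F|^2\le m^{Ct},\qquad\sup_{|x|\le b}|F|^2\le m^{1+Ct},\\ \sup_{\mathbb B}|F_0||F|\le m^{1-\chi/8+Ct},\qquad\mathbb P[|F_0||F|\mathbf 1_{\mathbb B^c}]\le m^{-\chi/8+Ct}.\end{gathered}$$

Apply (S8) with $s=b^2$, using $\mathbb P|X|^2\le\sup|X|\,\mathbb P|X|$. For small $t_0$, the following hold with probability at least $1-e^{-cb^2}$. All inputs have $|x_j|\le b$, and $\mathbb P_m|F|^2\le m^{Ct}$. Moreover,
$$|\mathbb P_m[X\mathbf 1_{\mathbb B}]-\mathbb PX|\le m^{-\chi/20},\qquad X\in\{F_0F^T,\ u^Tw,\ |u|^2\},\tag{S19}$$
with the Frobenius norm in the first case. Inputs outside $\mathbb B$ can only increase $\hat G$, so $\hat G\succeq I/2$.

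Given the inputs, the variables
$$U=\sqrt m\,\mathbb P_m[\varepsilon u],\qquad V=\sqrt m\,\mathbb P_m[\varepsilon w],\qquad Y=m\mathbb P_m[\varepsilon\mathcal D\bar g]$$
are jointly Gaussian, with covariance $\sigma_*^2\mathbb P_m[F_0F_0^T]$. Their norms are at most $m^{Ct}$ with probability at least $1-e^{-cb^2}$. Then $\sqrt m|\delta|\le m^{Ct}$, and (S18) gives $|\dot\ell_B|\le m^{Ct}$. For small $t_0$, this proves the lemma when some input lies outside $\mathbb B$.

**Step 3: concentration of the errors.** Suppose now that all inputs lie in $\mathbb B$. By (S19), both $\|\hat G-I\|_{\rm op}$ and $|\sqrt m\,\delta-U|$ are $O(m^{-\chi/20+Ct})$. Substituting in (S18) and using Lemma 1,
$$\sigma^2\dot\ell_B=\Delta^2-T_1-T_2+\sigma^2\operatorname{tr}R+O(m^{-c}),$$
where
$$T_1=Y+\sqrt m\,U^T(\mathbb P[hw]-\mathbb P[u\,\mathcal D\bar g]),\qquad T_2=U^T(V-RU).$$

Given the inputs, $T_1$ is centered Gaussian. Bessel's inequality gives $|\mathbb P[u\,\mathcal D\bar g]|\le\|\mathcal D\bar g\|$. By Lemma 5(c) and (S19), the standard deviation of $T_1$ is at most $C\sqrt J\Delta+m^{-c}$.

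The variable $T_2$ is a Gaussian quadratic form with mean $\sigma_*^2\operatorname{tr}\{R(I-S)\}+O(m^{-c})$. By Lemma 5(b) and (S19), the map $\varepsilon\mapsto U$ has operator norm at most $C$ and Frobenius norm at most $C\sqrt D$. The map $\varepsilon\mapsto V-RU$ has operator norm at most $CJ$.

Apply the Gaussian tail bound to $T_1$ and (S7) to $T_2$, with $s=(N+1)b$. Lemma 5(d) then gives
$$\begin{aligned}\sigma^2\dot\ell_B&\ge\Delta^2-C\sqrt{Jb}\,\Delta+c_\eta JD-CJ(\sqrt{Db}+b)\\&\ge J(c_\eta D-C\sqrt{Db}-Cb).\end{aligned}$$

If $r\ge2$, then $D\ge J_1J_2\ge cb^2$, and the right side tends to infinity. If $r=1$, use Lemma 5(d) with $\eta=1/2$, so that the constants above do not depend on $c_1\le1/2$. In this case $\nu_2\le c_1b+C$, which gives $D\ge cb/c_1$. For sufficiently small $c_1$, the right side again tends to infinity. ∎
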